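# Local extremes and dyadic multiresolution: an exact solution in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiresolution problem of Davies and Kovac (2001) asks for a regression function with the fewest local extremes among those whose residual sums obey given bounds on all dyadic intervals. We solve it exactly, for all rational data and every rational threshold constant, in deterministic time polynomial in the length of the input. No model for the data is assumed and the bounds are not relaxed. The method also gives all possible locations of the local extremes and, to any accuracy, sharp pointwise bounds for the solutions. If all shifts of the dyadic intervals are included, the corresponding decision problem becomes NP-complete. The polynomial has high degree, and the algorithm is not intended for routine use.

The problem and earlier work on it are reviewed in Section 1. Section 2 develops the solution, Section 3 treats bounds and locations, and Section 4 shifted intervals. Section 5 concludes. The proofs are collected in Section 6 and the algorithm is summarized in the Appendix.

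*AMS subject classifications.* Primary 62G08; secondary 68Q25, 90C26.

*Key words and phrases.* Nonparametric regression, local extremes, multiresolution, supermodularity, computational complexity.

## 1. Introduction

### 1.1. Adequate functions and local extremes

Let $y_1,\dots,y_n$ be observations at ordered design points. We identify a regression function with the vector $f\in\mathbb R^n$ of its values at these points and write $f(I)=\sum_{i\in I}f_i$. The number $e(f)$ of local extremes is the number of sign changes in $f_2-f_1,\dots,f_n-f_{n-1}$, zeros being ignored. Given a family $\mathcal I$ of index intervals and thresholds $c_I\ge0$, call $f$ *adequate* if

$$|y(I)-f(I)|\le c_I\qquad\text{for all } I\in\mathcal I. \tag{1.1}$$

The dyadic scheme $\mathcal D_n$ consists of the nonempty sets

$$\{r2^j+1,\dots,(r+1)2^j\}\cap\{1,\dots,n\},\qquad r,j\ge0.$$

Davies and Kovac (2001) take $\mathcal I=\mathcal D_n$ and, for $n$ a power of 2, $c_I=c\sqrt{|I|}$. Their default for $c$ is a scale estimate multiplied by $\sqrt{2.5\log n}$. They pose the following problem.

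**The multiresolution problem.** Compute $k_n=\min\{e(f): f\text{ adequate}\}$ and an adequate $f$ attaining the minimum.

They solve the analogous problem for runs of residual signs. For (1.1) they use a locally squeezed taut string, which gives an upper bound for $k_n$. In their rejoinder they report that this bound is sometimes too large and call for an exact solution.

With the turning points fixed, (1.1) is a linear feasibility problem, but there are exponentially many choices of turning points. The greedy rule that works for runs, which postpones each turn as long as possible, can fail. For example, take

$$y=(0,10,7,20,19,30,29,40).$$

Let the thresholds be $3,1,1$ at the points $3,5,7$, zero at the other points, 1 on the whole sample and 5 on the remaining dyadic intervals. Filling the first dip makes it impossible to fill either of the others and leaves four local extremes. Filling the last two dips leaves only two. Distant features thus compete for a common allowance, and this can happen at every scale.

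### 1.2. Exact solutions

We take the data to be rational and the thresholds to lie in $\mathbb Q(\sqrt2)$, each given by two rational coordinates. This includes the thresholds $c2^{j/2}$ for any rational $c$. Polynomial time means a number of bit operations polynomial in the length of this input.

Theorem 1 states that the multiresolution problem for $\mathcal D_n$ can be solved in polynomial time. The thresholds may vary from interval to interval, as in Dümbgen's discussion of Davies and Kovac (2001). Theorem 3 shows that the result depends on the scheme: for all intervals of dyadic length, with thresholds $\sqrt{|I|}$, deciding whether $k_n\le k$ is NP-complete. The scheme of all intervals is covered by neither theorem.

### 1.3. Previous work

Davies, Kovac and Meise (2009) derive statistical properties of adequate functions with the fewest local extremes. They note that minimizing total variation under (1.1) does not always produce such a function. Kovac (2007) gives a smooth variant of the string method. We know of no earlier exact method for the multiresolution problem with a polynomial worst-case bound.

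Exact solutions are known for other notions of adequacy. The taut string minimizes the number of local extremes within a tube around the integrated data; see Dümbgen and Kovac (2009) and Bauer, Munk, Sieling and Wardetzky (2017). Lemire, Brooks and Yan (2009) treat the supremum norm. Frick, Munk and Sieling (2014) minimize the number of jumps under multiscale constraints. They test only intervals on which the fit is constant, so that different pieces do not compete. For surfaces, minimizing the number of local extremes is NP-hard even under pointwise constraints [Gray, Kammer, Löffler and Silveira (2012)].

Among related optimization problems, Vidal, Gribel and Jaillet (2019) treat nested sum constraints with convex objectives. Kolmogorov, Pock and Rolinek (2016) treat nonconvex objectives on trees without such constraints.

Several of our tools are standard. Writing a function of given modality as a time change of a template is used, for example, by Dasgupta, Pati, Jermyn and Srivastava (2021). The lattice arguments rest on Topkis (1978), and the related theory of Monge matrices is surveyed by Burkard, Klinz and Rudolf (1996). The main new steps are Lemmas 2 and 4.

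## 2. The unfolding method

### 2.1. General description

We write the constraints as

$$a_I\le f(I)\le b_I,\qquad I\in\mathcal D_n, \tag{2.1}$$

where $a_I\le b_I$. Each $I\in\mathcal D_n$ with more than one point splits into a left part $I'$ and a right part $I''$, both in $\mathcal D_n$. This gives a binary tree of depth $\lceil\log_2n\rceil$ with root $I_0=\{1,\dots,n\}$.

Fix $0\le k<n$. A *pattern* is a sign $\varepsilon=\pm1$ together with a nondecreasing sequence $p_1,\dots,p_n$ in $\{0,\dots,k\}$. We say that $f$ *follows* the pattern if

$$\varepsilon(-1)^{p_i}(f_{i+1}-f_i)\ge0\qquad\text{whenever }p_i=p_{i+1}. \tag{2.2}$$

Everything will be reduced to the following question.

**The pattern problem.** Given $\varepsilon$ and nondecreasing integer sequences with $0\le l_i\le u_i\le k$, does some $f$ satisfy (2.1) and follow a pattern $(\varepsilon,p)$ with $l_i\le p_i\le u_i$ for all $i$?

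Put $N=k+1$ and choose an integer $H\ge1$ with $|a_I|,|b_I|\le H$ for all $I$. Let $\pi$ be the zigzag function on $[0,N]$ which equals $-\varepsilon(-1)^jH$ at each integer $j$ and is linear in between. It unfolds a function with at most $k$ local extremes into a monotone sequence.

**Lemma 1.** *Let $|f_i|\le H$ for all $i$.*

(a) *$f$ follows $(\varepsilon,p)$ if and only if $f_i=\pi(x_i)$ for some $x_1\le\dots\le x_n$ with $x_i\in[p_i,p_i+1]$.*

(b) *$e(f)\le k$ if and only if $f$ follows some pattern.*

(c) *Let $e(f)=k$, $1\le j\le k$ and $1\le i<n$. Then $f$ takes its $j$th local extreme at $i$ or $i+1$ if and only if it follows a pattern with $p_i<j\le p_{i+1}$.*

### 2.2. Attainable sums

Put $X_i=[l_i,u_i+1]$ and $Q=[0,N]^2$. For $(z,z')\in Q$ we ask which sums $f(I)$ can be attained when the unfolded sequence on $I$ lies between $z$ and $z'$. Allowing a tolerance $\delta\ge0$, define

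$$
\begin{aligned}
T^\delta_{\{i\}}(z,z')&=\{\pi(x):x\in X_i,\ z-\delta\le x\le z'+\delta\},\\
T^\delta_I(z,z')&=\bigcup_{0\le w\le N}\bigl(S^\delta_{I'}(z,w)+S^\delta_{I''}(w,z')\bigr),\qquad |I|>1,\\
S^\delta_I(z,z')&=T^\delta_I(z,z')\cap[a_I-\delta,\,b_I+\delta].
\end{aligned} \tag{2.3}
$$

The adequate functions with at most $k$ local extremes need not form a convex set. Their sums nevertheless have no gaps.

**Lemma 2.** *Each of the sets in (2.3) is an interval, possibly empty.*

It is therefore enough to follow the two endpoints. We do so with penalties in place of constraints, so that all functions are finite and continuous. For functions on $Q$ write

$$(F\otimes G)(z,z')=\max_{0\le w\le N}\{F(z,w)+G(w,z')\}.$$

Fix $0<\delta\le1$, put $K=4H/\delta$, and define

$$V^\pm_{\{i\}}(z,z')=\max_{x\in X_i}\{\pm\pi(x)-K(z-x)_+-K(x-z')_+\}, \tag{2.4}$$

$$
\begin{aligned}
V_I^\pm&=U^\pm_{I'}\otimes U^\pm_{I''},\qquad |I|>1,\\
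P_I&=K\min(V_I^+-a_I,0)+K\min(V_I^-+b_I,0),\\
U_I^+&=\min(V_I^+,b_I)+P_I,\\
U_I^-&=\min(V_I^-,-a_I)+P_I .
\end{aligned} \tag{2.5}
$$

**Lemma 3.** *For either sign and every $(z,z')\in Q$ the following hold.*

(a) *If $s\in S^0_I(z,z')$, then $U_I^\pm(z,z')\ge\pm s$.*

(b) *If $U_I^\pm(z,z')\ge-3H$, then some $s\in S_I^\delta(z,z')$ satisfies $\pm s\ge U_I^\pm(z,z')$.*

For sufficiently small $\delta$, the single number $U^+_{I_0}(0,N)$ decides the pattern problem. The tolerance required is exponentially small, however, so tabulating (2.5) on a grid would take exponential time.

### 2.3. Labels and truncation

A *formula* is an expression tree with leaves of the form (2.4) and the operations

$$F+G,\qquad F\otimes G,\qquad \kappa F+\gamma\quad(\kappa\ge1),\qquad \min(F,0),$$

all constants being rational. Repeated subexpressions are written out separately. Each $U_I^\pm$ contains six copies of functions from the next level. For rational bounds and $\delta$, it follows that $U_{I_0}^+$ is given by a formula with $O(n^{\log_26})$ nodes.

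Give each leaf an integer *label* specifying the unit interval in which its variable $x$ lies. Once all labels are fixed, the formula is a linear program. We shall find the best labels by supermodular maximization. Recall that $\phi$ is *supermodular* if

$$\phi(u\vee v)+\phi(u\wedge v)\ge\phi(u)+\phi(v),$$

where maxima, minima and inequalities of vectors are taken coordinatewise.

A *labelled family* with constant $C$ consists of a box $\Lambda\subset\{0,\dots,k\}^d$, that is, a product of integer intervals, and functions $F_\lambda:Q\to\mathbb R$, $\lambda\in\Lambda$, such that:

- **(F1)** Each $F_\lambda$ is nonincreasing in $z$, nondecreasing in $z'$, and $C$-Lipschitz in each variable.
- **(F2)** The function $(z,z',\lambda)\mapsto F_\lambda(z,z')$ is supermodular.

Its *envelope* is $\bar F=\max_\lambda F_\lambda$.

The first three operations preserve these properties. Truncation does not preserve (F2): the function $\min(\lambda_1+\lambda_2-1,0)$ is not supermodular on $\{0,1\}^2$. The next lemma repairs this without introducing new labels.

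**Lemma 4.** *Let $(F_\lambda)_{\lambda\in\Lambda}$ be a labelled family with constant $C$ and $\bar F(N,0)\le0$. Let $\eta=2^{-b}$, where $b$ is a positive integer. There are a box $\Lambda'\subset\Lambda$ and maps $\alpha,\beta:\Lambda'\to\eta\mathbb Z\cap[0,N]$ such that*

$$G_\lambda(z,z')=\min\bigl\{0,\ F_\lambda\bigl(z\vee\alpha(\lambda),\,z'\wedge\beta(\lambda)\bigr)\bigr\},\qquad\lambda\in\Lambda', \tag{2.6}$$

*is a labelled family with constant $C$, and*

$$\min(\bar F,0)-2C\eta\le\bar G\le\min(\bar F,0). \tag{2.7}$$

*The box and the maps can be read from a table with $O(dN)$ entries. The table requires $O(dN\log^2(N/\eta))$ evaluations of $\bar F$ and of its greatest maximizing label at points of $Q\cap\eta\mathbb Z^2$.*

The maps record where each label becomes optimal along the boundary of $\{\bar F\le0\}$. This boundary may contain exponentially many grid points, but the greatest optimal label is monotone along it and changes at most $dN$ times.

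**Proposition 1.** *The value of a formula at $(0,N)$ can be computed with error at most 1 in time polynomial in $N$ and the length of the formula.*

### 2.4. The solution

Lemma 3 and Proposition 1, with a rounding argument, give the main result.

**Theorem 1.** *For the dyadic scheme $\mathcal D_n$, rational data and nonnegative thresholds in $\mathbb Q(\sqrt2)$, a deterministic polynomial-time algorithm computes $k_n$ and a vector $f\in\mathbb Q(\sqrt2)^n$ which satisfies (1.1) and has $e(f)=k_n$. More generally, the pattern problem can be decided in polynomial time for arbitrary bounds $a_I\le b_I$ in $\mathbb Q(\sqrt2)$.*

## 3. Bounds and locations

### 3.1. The set of solutions

For the run problem, Theorem 1 of Davies and Kovac (2001) also bounds the solutions and the positions of their local extremes. The corresponding information is available here in sharp form.

**Theorem 2.** *Under the assumptions of Theorem 1, the following can be computed in time polynomial in $b$ and the length of the input.*

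(a) *For $k_n\le k<n$ and each $i$, the least and greatest values of $f_i$ among adequate $f$ with $e(f)\le k$, to within $2^{-b}$.*

(b) *For $1\le j\le k_n$, the exact set of $i<n$ for which some solution of the multiresolution problem takes its $j$th local extreme at $i$ or $i+1$.*

(c) *For $n$ a power of 2, thresholds $c\sqrt{|I|}$ and $0\le k<n$, the least $c\ge 0$ for which $k_n\le k$, to within $2^{-b}$.*

The numbers in (c) are multiresolution analogues of the Kolmogorov signatures of Bauer, Munk, Sieling and Wardetzky (2017). They describe how $k_n$ depends on the threshold.

### 3.2. Behavior on test beds

The usual one-sided argument [Donoho (1988); Davies, Kovac and Meise (2009)] now applies to a polynomial-time procedure. Suppose that $y_i=g_i+\sigma Z_i$ with standard normal $Z_i$, and that $c_I\ge\sigma\sqrt{\tau|I|\log n}$ with $\tau>2$. We disregard rounding of the observations. By the union bound, $g$ is adequate with probability at least $1-2n^{1-\tau/2}$. On this event $k_n\le e(g)$, and $g$ lies between the bounds in Theorem 2(a) for every $k\ge e(g)$. No regularity of $g$ is needed.

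## 4. Shifted intervals

The dyadic scheme depends on the position of the origin. A common remedy is to use the family $\mathcal T_n$ of all intervals in $\{1,\dots,n\}$ whose length is a power of 2. This changes the complexity of the problem.

**Theorem 3.** *For $\mathcal I=\mathcal T_n$ and $c_I=\sqrt{|I|}$, it is NP-complete to decide, given rational data and an integer $k$, whether $k_n\le k$.*

The proof exploits the failure of Lemma 2. Two overlapping intervals can create a gap in the set of attainable sums, and such gaps encode binary choices. The reduction uses data with many digits, so the hardness established is of the weak kind.

## 5. Conclusion

The dyadic multiresolution problem, like the run problem, has an exact polynomial-time solution for every rational input. Its translation invariant version has none unless P = NP.

The algorithm calls linear programming within supermodular maximization and is far slower than the taut string. We do not know whether a nearly linear exact algorithm exists. The worst-case complexity for the scheme of all intervals also remains undecided. The proof of Theorem 3 does not extend to it, because the residuals constructed there violate the threshold on intervals of length 62.

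## 6. Proofs

We use three known results.

- **(T)** Let $\phi(u,v)$ be supermodular on a sublattice of a product of two lattices. If its maximum over $v$ is attained for each $u$, this maximum is a supermodular function of $u$ [Topkis (1978)].
- **(L)** Rational linear programs can be solved, and a vertex of a nonempty rational polytope found, in polynomial time [Grötschel, Lovász and Schrijver (1988)].
- **(S)** A rational-valued supermodular function on a box in $\{0,\dots,N\}^d$, given by an evaluation routine, can be maximized with time and number of evaluations polynomial in $d$, $N$ and the length of its values. This is submodular minimization on a ring family, with $\lambda$ represented by the set $\{(\ell,v):0\le v\le\lambda_\ell\}$ [Grötschel, Lovász and Schrijver (1988); Schrijver (2000)].

### 6.1. Proof of Lemma 1

The function $\pi$ maps each cell $[j,j+1]$ bijectively onto $[-H,H]$, so $p_i$ and $f_i$ determine $x_i$. The inequality $x_i\le x_{i+1}$ is automatic when $p_i<p_{i+1}$ and is equivalent to (2.2) otherwise. This proves (a).

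For (b) and (c) we may assume that $f$ is not constant. Call $h$ a *step* if $f_{h+1}\ne f_h$. Group the steps into maximal runs of equal sign, numbered $0,\dots,e(f)$. Let $h_j^-$ be the last step of run $j-1$ and $h_j^+$ the first step of run $j$. The $j$th local extreme is taken at $i$ or $i+1$ exactly when $h_j^-\le i\le h_j^+$.

Suppose $e(f)\le k$ and choose any integers $i_j\in[h_j^-,h_j^+]$. They are nondecreasing in $j$. Then $f$ follows the pattern $p_h=\#\{j:i_j<h\}$, with $\varepsilon$ the sign of run 0, and $p_{i_j}<j\le p_{i_j+1}$. This gives the forward implications.

Conversely, let $x$ be as in (a). Assign to each step $h$ a cell which overlaps $[x_h,x_{h+1}]$ in positive length and on which the slope of $\pi$ has the sign of the step. The assigned cell is nondecreasing in $h$ and changes at every change of sign. Hence $e(f)\le k$.

If $e(f)=k$, every step of run $j$ is assigned the cell $[j,j+1]$, so $x_{h_j^-}<j<x_{h_j^++1}$. Now $p_i<j\le p_{i+1}$ gives $x_i\le j\le x_{i+1}$ and therefore $h_j^-\le i\le h_j^+$. □

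### 6.2. Proof of Lemma 2

We omit the superscript $\delta$. By induction, all the sets grow as $z$ decreases or $z'$ increases. The set $T_{\{i\}}(z,z')$ is a continuous image of an interval, and $S_I$ is an interval whenever $T_I$ is.

Suppose the assertion holds for $I'$ and $I''$. Then $T_I(z,z')$ is the union of the intervals

$$J_w=S_{I'}(z,w)+S_{I''}(w,z').$$

If $w<w'$ and both $J_w$ and $J_{w'}$ are nonempty, then both contain the nonempty set $S_{I'}(z,w)+S_{I''}(w',z')$. A union of pairwise intersecting intervals is an interval. □

### 6.3. Proof of Lemma 3

We argue by induction on the tree and suppress the argument $(z,z')$.

*Proof of* (a). By (2.4) or the induction hypothesis, $V_I^+\ge s$ and $V_I^-\ge-s$. As $a_I\le s\le b_I$, we have $P_I=0$, and the assertion follows.

*Proof of* (b). By symmetry it suffices to treat the plus sign. All functions $U^\pm$ are at most $H$. If $U_I^+\ge-3H$, then $P_I\ge-4H$, so

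$$V_I^+\ge a_I-\delta,\qquad V_I^-\ge-b_I-\delta. \tag{6.1}$$

In particular $V_I^\pm\ge-2H$.

We claim that $T_I^\delta$ contains points $s^+\ge V_I^+$ and $s^-\le-V_I^-$. For a singleton, a maximizer in (2.4) incurs a penalty of at most $3H$. It therefore lies in $[z-\delta,z'+\delta]$, which gives the claim. For larger $I$, both summands at a maximizing $w$ in $U_{I'}^\pm\otimes U_{I''}^\pm$ are at least $-3H$, and the claim follows by induction.

By (6.1), $s^+\ge a_I-\delta$ and $s^-\le b_I+\delta$. Lemma 2 now shows that $s=\min(s^+,b_I+\delta)$ belongs to $S_I^\delta$. Finally $s\ge\min(V_I^+,b_I)\ge U_I^+$. □

### 6.4. Proof of Lemma 4

*Monotonicity of the labels.* Let $q\le q'$ be points of $Q$, with maximizing labels $\lambda$ and $\mu$ respectively. By (F2),

$$F_{\lambda\vee\mu}(q')\ge F_\mu(q')+F_\lambda(q)-F_{\lambda\wedge\mu}(q)\ge F_\mu(q').$$

Thus $\lambda\vee\mu$ is maximizing at $q'$. Taking $q=q'$ shows that there is a greatest maximizing label $\lambda^*(q)$. The general case shows that $\lambda^*$ is nondecreasing.

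*Construction.* Say that $(x,x')\in Q$ is *inside* $(z,z')$ if $x\ge z$ and $x'\le z'$. By (F1), the set

$$\Gamma=\{q\in Q:\bar F(q)\le0\}$$

contains every point inside one of its points. It is a sublattice: of two incomparable points one is inside the other, and their maximum and minimum are both inside the outer one.

Consider the points $(x,x')\in\Gamma\cap\eta\mathbb Z^2$ for which $(x-\eta,x'+\eta)\notin\Gamma$. There are such points because $(N,0)\in\Gamma$. Any two of them are comparable. Otherwise the inner one, shifted by $(-\eta,\eta)$, would still be inside the outer one and so in $\Gamma$. List them as

$$q_0\le q_1\le\dots\le q_T,\qquad q_t=(\xi_t,\xi_t'),$$

and put $\lambda^t=\lambda^*(q_t)$. Let $\Lambda'=\{\lambda:\lambda^0\le\lambda\le\lambda^T\}$. For $\lambda\in\Lambda'$ define

$$s(\lambda)=\min\{t:\lambda\le\lambda^t\},\qquad r(\lambda)=\max\{t:\lambda^t\le\lambda\},$$

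$$\alpha(\lambda)=\xi_{s(\lambda)},\qquad \beta(\lambda)=\xi'_{r(\lambda)}.$$

Since $\lambda^t$ is nondecreasing in $t$, both $\alpha$ and $\beta$ are nondecreasing, and

$$\alpha(\lambda\vee\mu)=\alpha(\lambda)\vee\alpha(\mu),\qquad \beta(\lambda\wedge\mu)=\beta(\lambda)\wedge\beta(\mu). \tag{6.2}$$

*Supermodularity.* Property (F1) for $G$ is clear from (2.6). For (F2), put $q^*=(z\vee\alpha(\lambda),z'\wedge\beta(\lambda))$. We show that

$$G_\lambda(z,z')=\max\{F_\lambda(q):q\in\Gamma,\ q\text{ inside }q^*\}. \tag{6.3}$$

The right side is at most $\min(0,F_\lambda(q^*))$, with equality if $q^*\in\Gamma$.

Suppose that $q^*=(x,x')\notin\Gamma$, and write $s=s(\lambda)$ and $r=r(\lambda)$. We have $x\ge\xi_s$ and $x'\le\xi_r'$. As $q^*$ is inside neither $q_s$ nor $q_r$, it follows that $x'>\xi_s'$ and $x<\xi_r$. Hence $q_s\le q^*\le q_r$. On the rectangle $q_s\le q\le q_r$ we have

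$$\lambda\le\lambda^s\le\lambda^*(q)\le\lambda^r\le\lambda,$$

so $F_\lambda=\bar F$ there. The segment from $q^*$ to the corner $(\xi_r,\xi'_s)$ stays in this rectangle and inside $q^*$. It starts outside $\Gamma$ and ends in $\Gamma$, so it contains a zero of $\bar F$. Both sides of (6.3) are therefore zero.

By (6.2) and the monotonicity of $\alpha$ and $\beta$, the conditions

$$(x,x')\in\Gamma,\quad x\ge z,\quad x\ge\alpha(\lambda),\quad x'\le z',\quad x'\le\beta(\lambda)$$

define a sublattice in the variables $(z,z',\lambda,x,x')$. Applying (T) to (6.3) gives (F2).

*Approximation.* The upper bound in (2.7) is clear. For the lower bound, first let $q=(z,z')$ be a grid point of $\Gamma$. Increasing $z'$ along the grid as far as $\Gamma$ permits leads to a point $q_t\ge q$ with $\xi_t=z$. Decreasing $z$ instead leads to a point $q_u\le q$ with $\xi_u'=z'$. The label $\lambda=\lambda^*(q)$ satisfies $\lambda^u\le\lambda\le\lambda^t$. Thus $\lambda\in\Lambda'$, $\alpha(\lambda)\le z$ and $\beta(\lambda)\ge z'$, and so $\bar G(q)=\bar F(q)$.

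Now let $q'\in Q$ be arbitrary. The segment from $q'$ to $(N,0)$ contains a point $q''\in\Gamma$ with $\bar F(q'')=\min(\bar F(q'),0)$. Choose a grid point $q$ inside $q''$ and within $\eta$ of it in each coordinate. Then

$$\bar G(q')\ge\bar G(q)=\bar F(q)\ge\min(\bar F(q'),0)-2C\eta.$$

*Computation.* Each line $x+x'=j\eta$ containing a grid point of $\Gamma$ contains exactly one $q_t$. This point can be found by bisection, because membership of $\Gamma$ is monotone along the line. The integers $j$ concerned form an interval containing $N/\eta$, since every grid point of $\Gamma$ can be joined to $(N,0)$ by grid steps within $\Gamma$. The ends of this interval are also found by bisection. Thereafter any specified $q_t$ and $\lambda^t$ cost $O(\log(N/\eta))$ evaluations.

For each coordinate $\ell$ and each value $v$ which it takes in $\Lambda'$, use bisection in $t$ to find the first $q_t$ with $\lambda^t_\ell\ge v$ and the last with $\lambda^t_\ell\le v$. Store these points. For a given $\lambda$, take $v=\lambda_\ell$ in each coordinate. Then $q_{s(\lambda)}$ is the greatest of the stored first points, and $q_{r(\lambda)}$ is the least of the stored last points. □

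### 6.5. Proof of Proposition 1

Working upwards from the leaves, we attach to each node a labelled family whose envelope approximates the function at that node.

At a leaf (2.4), let $F_\lambda$ be the maximum restricted to $\lambda\le x\le\lambda+1$, for $l_i\le\lambda\le u_i$. This restriction defines a sublattice in $(x,\lambda)$. Functions of one variable and concave functions of a difference are supermodular, so (T) gives (F2). Property (F1) holds with constant $K$, and the envelope is exactly (2.4).

For the first three operations use the families $F_\lambda+G_\mu$, $F_\lambda\otimes G_\mu$ and $\kappa F_\lambda+\gamma$, with independent labels $\lambda$ and $\mu$. They satisfy (F1) and (F2), by (T) in the case of $\otimes$. Their envelopes are $\bar F+\bar G$, $\bar F\otimes\bar G$ and $\kappa\bar F+\gamma$. At a truncation use Lemma 4, unless $\bar F(N,0)>0$. In that case $\min(\bar F,0)$ vanishes identically and we use the zero function.

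Let the formula have $m$ nodes, and let $\kappa^*$ be the product of all its multipliers. Then $C=mK\kappa^*$ is a valid constant at every node. Errors in supremum norm at most add under $+$ and $\otimes$, are multiplied by $\kappa$ under scaling, and increase by at most $2C\eta$ at a truncation. The final error is at most $2mC\kappa^*\eta$. This is at most 1 for some $\eta=2^{-b}$ with $b$ polynomial in the length of the formula.

It remains to bound the time. For fixed $\lambda$, the set $\{(z,z',v):v\le F_\lambda(z,z')\}$ is a projection of a polyhedron described by $O(m)$ variables and inequalities. This holds at a leaf because $\pi$ is affine on $[\lambda,\lambda+1]$. Each of the first three operations adds a bounded number of variables and inequalities. So does (2.6), since by (F1) the condition $v\le G_\lambda(z,z')$ means that $v\le0$ and that $v\le F_\lambda(x,x')$ for some $(x,x')\in Q$ with

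$$x\ge z,\quad x\ge\alpha(\lambda),\quad x'\le z',\quad x'\le\beta(\lambda).$$

Here $\alpha(\lambda)$ and $\beta(\lambda)$ are multiples of $\eta$ read from a stored table, so all coefficients have polynomial length.

Once the tables below a node are known, evaluating $F_\lambda$ at a grid point therefore takes one linear program of polynomial size and no recursive search. By (L) and (S), $\bar F$ can be evaluated there in polynomial time. So can the greatest maximizing label: its coordinate $\ell$ is the largest $v$ for which the restriction $\lambda_\ell\ge v$ leaves the maximum unchanged. By Lemma 4, each of the at most $m$ tables needs polynomially many such evaluations. □

### 6.6. Proof of Theorem 1

We first show that sufficiently small violations of the constraints can be removed.

**Lemma 5.** *Let $Af\le g$ be a system in $n$ variables which bounds each variable on both sides, with the entries of $A$ in $\{0,\pm1\}$. Let $D$ and $R$ be positive integers such that each entry of $Dg$ has the form $r+s\sqrt2$ with integers $|r|,|s|\le R$. Put*

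$$\delta_0=\frac{1}{4DR\,((n+1)!)^2}.$$

*If $Af\le g'$ is solvable for some $g'$ with $\|g'-g\|_\infty\le\delta_0$, then $Af\le g$ is solvable. Its solvability can be decided, and a solution found, in polynomial time.*

*Proof.* Take a vertex of $\{Af\le g'\}$, determined by a nonsingular $n\times n$ submatrix $A_0$. Let $f$ solve the same $n$ equations with $g$ in place of $g'$.

For any row, let $\theta$ be its slack at $f$ multiplied by $|\det A_0|$. By Cramer's rule, $\theta$ is an integer combination of at most $n+1$ entries of $g$, with coefficients bounded by $n!$. The same combination of entries of $g'$ is nonnegative. Hence $\theta\ge-(n+1)!\,\delta_0$.

On the other hand $D\theta=r+s\sqrt2$ with integers $|r|,|s|\le(n+1)!R$. If $\theta\ne0$, then $|r^2-2s^2|\ge1$, so $|\theta|\ge1/(3DR(n+1)!)$. The choice of $\delta_0$ now forces $\theta\ge0$. Thus $Af\le g$.

For the last assertion choose a rational $g'\ge g$ within $\delta_0$ of $g$ and apply (L). □

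For each pattern, (2.1) and (2.2) form such a system, and one $\delta_0$ serves for all patterns. Choose an integer $H\ge1+\max_I\max(|a_I|,|b_I|)$ of polynomial length, and put

$$\delta=\frac{\delta_0}{2+4n^2H}.$$

Round the $a_I$ down and the $b_I$ up to multiples of $\delta$. Form (2.3)–(2.5) with the rounded bounds, and let $U=U^+_{I_0}(0,N)$.

Suppose the answer to the pattern problem is yes. Take $x$ from Lemma 1(a), and use $w=x_i$ in (2.3) at the split between $i$ and $i+1$. This shows that $S^0_{I_0}(0,N)$ is nonempty. Lemma 3(a) gives $U\ge-H$.

Conversely, suppose $U\ge-3H$. By Lemma 3(b), $S^\delta_{I_0}(0,N)$ is nonempty. Unwinding (2.3) gives $x_i\in X_i$ with $x_i\le x_{i+1}+2\delta$, such that the values $\pi(x_i)$ violate the original bounds by at most $2\delta$.

Put $\tilde x_i=\max_{h\le i}x_h$. Then $0\le\tilde x_i-x_i\le2n\delta$, and $\tilde x_i\in X_i$ because the $u_i$ are nondecreasing. By Lemma 1(a), the vector $f_i=\pi(\tilde x_i)$ follows the pattern $p_i=\min(\lfloor\tilde x_i\rfloor,u_i)$, which satisfies $l_i\le p_i\le u_i$. As $\pi$ is $2H$-Lipschitz, $f$ violates (2.1) by at most $2\delta+4n^2H\delta=\delta_0$. By Lemma 5 the answer is yes.

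Thus either $U\ge-H$ and the answer is yes, or $U<-3H$ and it is no. The formula for $U$ has polynomial length, so Proposition 1 distinguishes the two cases in polynomial time.

To find $k_n$, try $k=0,1,\dots$ with both signs, $l_i=0$ and $u_i=k$, and apply Lemma 1(b). The search ends because $y$ itself is adequate. Then determine a feasible pattern one entry at a time. A proposed beginning $p_1,\dots,p_i$ is tested by taking $l_h=u_h=p_h$ for $h\le i$, and $l_h=p_i$, $u_h=k_n$ for $h>i$. This needs $O(n^2)$ tests. Lemma 5 then supplies $f$. □

### 6.7. Proof of Theorem 2

The adequate $f$ with $e(f)\le k$ form a finite union of polytopes, so the extrema in (a) are attained. To decide whether $f_i\ge v$ is possible, for $a_{\{i\}}\le v\le b_{\{i\}}$, replace $a_{\{i\}}$ by $v$ and solve the pattern problem for both signs. Bisection gives the greatest value, and the least is found in the same way.

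For (b), use Lemma 1(c) with $k=k_n$. Take $l_h=0$, $u_h=j-1$ for $h\le i$, and $l_h=j$, $u_h=k_n$ for $h>i$.

For (c), apply bisection to $c$ between 0 and $\sum_i|y_i|$. At the upper end the zero function is adequate. □

### 6.8. Proof of Theorem 3

A pattern is a certificate which can be checked by Lemma 5, so the problem is in NP.

We reduce from Partition, which is NP-complete [Karp (1972)]. Given positive rationals $d_1,\dots,d_q$, this asks for signs $\epsilon_j$ with $\sum_j\epsilon_jd_j=0$. After rescaling we may assume $\sum_jd_j=0.001$. The notation below is local to this proof.

*The data.* The *block* $B(m,h)$ is the sequence of length $m$ and sum $h$ given by

$$B(m,h)=\Bigl(-1,\ \frac h{m-2},\dots,\frac h{m-2},\ 1\Bigr).$$

Writing concatenation as a product, put

$$Z=B(127,0),\qquad A_j=B(897,\,32-d_j),\qquad C_j=B(897,\,-32+d_j),$$

$$E_j=B(63,\,-8-d_j)\ (0)\ B(63,\,8+d_j).$$

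We call the single entry in the middle of $E_j$ its *centre*. The sequence

$$M=ZA_1E_1C_1\ ZA_2E_2C_2\cdots ZA_qE_qC_q\ Z$$

has length $W=2048q+127$. Let $L$ be the least power of 4 with $L\ge200W$, so that $\sqrt L\ge1024$. Put

$$v=B(L-W,-\sqrt L)\ M\ B(L-W,\sqrt L).$$

Its length is $n=2L-W=O(q)$. Number the blocks and centres consecutively, and let $b(i)$ be the number of the piece containing position $i$. The data are $y_i=5b(i)-v_i$. We show that $k_n\le2q$ if and only if the required signs exist.

*From a function to a partition.* Let $f$ be adequate and put $x=f-y$. Then $|x_i|\le1$ and $f_i=5b(i)+x_i-v_i$. Hence $f$ increases strictly from the end of each piece to the start of the next.

On a block, $x-v$ is nonnegative at the first position and nonpositive at the last. So either $x=v$ throughout the block, in which case we call it *intact*, or $f$ has a strict decrease within it.

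Let $\theta_j$ be the sum of $x$ over the positions of $E_j$. The centre together with either adjacent block is an interval of length 64, with threshold 8. Therefore $\theta_j\le-d_j$ if the left block of $E_j$ is intact, and $\theta_j\ge d_j$ if the right block is intact. They cannot both be intact.

Each block which is not intact contributes at least two sign changes, or at least one if it is the first or last block of $v$. Suppose $e(f)\le2q$. Then exactly one block of each $E_j$ is intact, and so are all blocks outside the $E_j$.

The intervals $A_jE_j$ and $E_jC_j$ have length 1024 and give $|\theta_j|\le d_j$. Hence $\theta_j=\pm d_j$. The first and last intervals of length $L$ give $\sum_j\theta_j\ge0$ and $\sum_j\theta_j\le0$. This is a partition.

*From a partition to a function.* Given the signs, obtain $x$ from $v$ by replacing $E_j$ with

$$B(63,\,-8+\epsilon_jd_j)\ (-\epsilon_jd_j)\ B(63,\,8+\epsilon_jd_j).$$

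From now on $E_j$ and $M$ denote the modified sequences. Their sums are $\epsilon_jd_j$ and 0. The vector $f=y+x$ has exactly one strict decrease in each $E_j$ and no others, so $e(f)=2q$.

It remains to check that each window of $x$ of dyadic length $m$ has absolute sum at most $\sqrt m$. Reversing $x$ and changing its sign produces a sequence of the same form, so only the upper bound is needed.

The end entries of the blocks alternate in sign and contribute at most 1 to any window. Call the other entries *small*. Their absolute values are at most $0.132$ in the blocks of $E_j$, at most $0.036$ in $A_j$ and $C_j$, and at most $1.01/\sqrt L<0.001$ in the two outer blocks. We also use the following facts about $B(\cdot,h)$:

$$
\begin{aligned}
&\text{a final segment has sum at most }h_++1;\\
&\text{a nonempty proper initial segment has sum at most }h_+-1.
\end{aligned} \tag{6.4}
$$

*Lengths $m\le32$.* The case $m=1$ is clear. Otherwise the sum is at most $1+0.132m\le\sqrt m$.

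*Length 64.* If the window meets no right block of an $E_j$, its sum is at most $1+64\cdot0.036<8$. Otherwise let this block have sum $h$, so that the centre equals $8-h$. There are four cases.

- The window consists of the centre and the block. Its sum is 8.
- It ends earlier in the block. By (6.4) its sum is at most $1+(8-h)+(h-1)=8$.
- It consists of the block and one entry of $C_j$. Its sum is $h-1<8$.
- It contains at least two entries of $C_j$. Its sum is at most $(h+1)-1.035<8$.

*Lengths 128, 256 and 512.* If the window meets no right block of an $E_j$, its small entries sum to at most $0.036m$. If it meets such a block but not $A_j$, they sum to at most $8.002$. If it meets both, it contains the left block and the centre of $E_j$, and the small entries from $E_j$ sum to at most $d_j$. In all cases the total is at most $1.01+\max(8,\,0.036m)<\sqrt m$.

*Length 1024.* A window meeting no $A_j$ has sum less than 11. The windows $ZA_j$ and $A_jE_j$ have sum at most 32. For the other windows meeting $A_j$ we use (6.4), together with its consequence that a nonempty proper initial segment of $E_j$ has sum at most $d_j-1$.

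- If the window ends in $A_j$, it consists of a final segment of a block with negative sum, then $Z$, then a proper initial segment of $A_j$. Its sum is at most $1+0+(31-d_j)<32$.
- If it ends in $E_j$, it starts in $Z$. Its sum is at most $1+(32-d_j)+(d_j-1)=32$.
- If it ends in $C_j$, it starts in $A_j$. Its sum is at most $(33-d_j)+d_j-1=32$.

*Lengths $2048\le m\le L/2$.* The partial sums of the small entries of $M$ lie in $[-0.001,\,32.001]$. The window sum is therefore at most $34+1.01m/\sqrt L$. This is less than $\sqrt m$ at $m=2048$ and at $m=L/2$, and hence in between by concavity.

*Length $L$.* Every such window contains $M$. The last one has sum $\sqrt L$. By (6.4), the others have sum at most $1+0+(\sqrt L-1)=\sqrt L$.

As $n<2L$, all lengths have been covered, and $f$ is adequate. □

## Appendix

**The algorithm.** One instance of the pattern problem is decided as follows.

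1. Choose $H$ and $\delta$ and round the bounds as in Section 6.6.
2. Expand (2.4) and (2.5) into a formula for $U_{I_0}^+$, and choose $\eta$ as in Section 6.5.
3. Process the formula from the leaves upwards. At each truncation compute the table of Lemma 4 by bisection, evaluating envelopes by (S) and individual labels by (L).
4. Evaluate the final envelope at $(0,N)$. Answer yes if and only if the value is at least $-2H$.

A total of $O(n^2)$ such decisions gives $k_n$ and a feasible pattern. One further linear program, corrected as in Lemma 5, gives the regression function.

## References

Bauer, U., Munk, A., Sieling, H. and Wardetzky, M. (2017). Persistence barcodes versus Kolmogorov signatures: detecting modes of one-dimensional signals. *Found. Comput. Math.* **17** 1–33.

Burkard, R. E., Klinz, B. and Rudolf, R. (1996). Perspectives of Monge properties in optimization. *Discrete Appl. Math.* **70** 95–161.

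Dasgupta, S., Pati, D., Jermyn, I. H. and Srivastava, A. (2021). Modality-constrained density estimation via deformable templates. *Technometrics* **63** 536–547.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution (with discussion). *Ann. Statist.* **29** 1–65.

Davies, P. L., Kovac, A. and Meise, M. (2009). Nonparametric regression, confidence regions and regularization. *Ann. Statist.* **37** 2597–2625.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16** 1390–1420.

Dümbgen, L. and Kovac, A. (2009). Extensions of smoothing via taut strings. *Electron. J. Statist.* **3** 41–75.

Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference. *J. Roy. Statist. Soc. Ser. B* **76** 495–580.

Gray, C., Kammer, F., Löffler, M. and Silveira, R. I. (2012). Removing local extrema from imprecise terrains. *Comput. Geom.* **45** 334–349.

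Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations* 85–103. Plenum, New York.

Kolmogorov, V., Pock, T. and Rolinek, M. (2016). Total variation on a tree. *SIAM J. Imaging Sci.* **9** 605–636.

Kovac, A. (2007). Smooth functions and local extreme values. *Comput. Statist. Data Anal.* **51** 5155–5171.

Lemire, D., Brooks, M. and Yan, Y. (2009). An optimal linear time algorithm for quasi-monotonic segmentation. *Int. J. Comput. Math.* **86** 1093–1104.

Schrijver, A. (2000). A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory Ser. B* **80** 346–355.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Oper. Res.* **26** 305–321.

Vidal, T., Gribel, D. and Jaillet, P. (2019). Separable convex optimization with nested lower and upper constraints. *INFORMS J. Optim.* **1** 71–90.
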